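# Non-Monotonic S4F Standpoint Logic with Standpoint Expressions: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorczyca and Strass proved that minimal model existence in propositional S4F standpoint logic is $\Sigma^P_2$-complete. Their language indexes modalities by standpoint names only and does not allow sharpening statements inside formulas. We lift both restrictions, keeping their structures and their preference ordering. Under expansion semantics, the $\Sigma^P_2$ bound extends to the full language, which has union, intersection and difference of standpoints and treats sharpening as a nestable modal formula. Under minimal model semantics, we classify every extension by finitely many operators built from these three operations. Each is $\Sigma^P_2$-, $\Sigma^P_3$- or $\Sigma^P_4$-complete, according to an explicit criterion, and the first case is exactly the one in which the two semantics agree. Nested sharpening alone gives $\Sigma^P_3$-completeness, and the full language is $\Sigma^P_4$-complete.

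## 1 Introduction

Standpoint logic describes several possibly conflicting viewpoints over a shared vocabulary (Gómez Álvarez and Rudolph 2021). A standpoint $s$ denotes a set of *precisifications*. The formula $\Box_s\varphi$ says that all of them satisfy $\varphi$, and the *sharpening statement* $s\preccurlyeq u$ says that all of them belong to $u$.

Gorczyca and Strass (2025) added default reasoning by combining this logic with non-monotonic S4F. Their main result is that the combination is no harder than S4F itself. Their language, however, omits two established features of standpoint logic: sharpening statements inside formulas, and *standpoint expressions* built with $\cup$, $\cap$ and $\setminus$ (Gómez Álvarez, Rudolph, and Strass 2022).

**Example 1.** A hospital $\mathsf H$ employs surgeons $\mathsf S$ and oncologists $\mathsf O$. Consider
$$\mathsf H\preccurlyeq \mathsf S\cup \mathsf O,\qquad \Box_{\mathsf S\cap \mathsf O}\,\mathtt{Operable},\qquad (\mathsf S\preccurlyeq \mathsf O)\to\Box_{\mathsf H}\,\mathtt{Refer}.$$
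The first says that every view held in the hospital belongs to one of the groups. The second concerns the views they share, and the third makes a decision depend on the hierarchy of standpoints.

All three depend on how standpoints overlap. Suppose $\mathsf S$ and $\mathsf O$ admit the same valuations. They may do so through shared precisifications or through disjoint copies, and $\mathsf S\preccurlyeq\mathsf O$ holds only in the first case. The preference ordering of Gorczyca and Strass compares only the valuations of each named standpoint, so it cannot tell the two cases apart.

In this work, we determine how far their complexity theorem extends. They give two semantics, expansions and minimal models, which agree on their formulas. For expansions, we extend the theorem to the full language (Theorem 8). For minimal models, we prove a trichotomy for all extensions by finitely many operators definable from $\cup,\cap,\setminus$ (Theorem 14). We also treat fixed sets of standpoint names (Theorem 15).

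The table lists some instances. Each entry is the class for which existence and credulous entailment are complete, and sceptical entailment is complete for the dual class. The last column assumes at least two names besides the universal standpoint.

| Features added | Expansions | Minimal models | Minimal models, fixed names |
|---|---|---|---|
| none (Gorczyca and Strass) | $\Sigma^P_2$ | $\Sigma^P_2$ | $\Sigma^P_2$ |
| $\Box_{s\cup u}$; unnested $s\cap u\preccurlyeq v$ and $s\preccurlyeq u\cup v$ | $\Sigma^P_2$ | $\Sigma^P_2$ | $\Sigma^P_2$ |
| nested $s\preccurlyeq u$ | $\Sigma^P_2$ | $\Sigma^P_3$ | $\Sigma^P_2$ |
| $\Box_{s\cap u}$ | $\Sigma^P_2$ | $\Sigma^P_3$ | $\Sigma^P_3$ |
| nested $s\preccurlyeq u$; unnested $s\cap u\preccurlyeq v$ and $s\preccurlyeq u\cup v$ | $\Sigma^P_2$ | $\Sigma^P_4$ | $\Sigma^P_2$ |
| $\Box_{s\cap u}$; unnested $s\preccurlyeq u\cup v$ | $\Sigma^P_2$ | $\Sigma^P_4$ | $\Sigma^P_3$ |
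| full language | $\Sigma^P_2$ | $\Sigma^P_4$ | $\Sigma^P_3$ |

**Related Work.** The closest work is that of Gorczyca and Strass (2025). Like them, we represent models by sets of modal subformulas, following Shvarts (1990) and Schwarz and Truszczyński (1993). The link between expansions and minimal models goes back to Schwarz (1992). Treating standpoint names as propositional information about a precisification is a known device in monotonic standpoint logic (e.g. Gómez Álvarez and Rudolph 2025).

Comparing sets of valuations is known to lead to the third level of the polynomial hierarchy in ground non-monotonic modal logics (Donini, Nardi, and Rosati 1997) and in MBNF (Rosati 1999). Beyersdorff et al. (2012) classify default logic by its propositional connectives, whereas we classify by the operations on standpoints. Our closure conditions, and the technique of building gadgets from two tuples that violate them, come from Boolean constraint satisfaction (Schaefer 1978; Creignou, Khanna, and Sudan 2001). Recent defeasible standpoint logics (Leisegang, Meyer, and Rudolph 2026; Leisegang, Meyer, and Varzinczak 2026) use a different, KLM-style semantics.

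## 2 Background

### S4F Standpoint Logic

We recall the definitions of Gorczyca and Strass (2025). A vocabulary consists of a finite set $\mathcal A$ of atoms and a finite set $\mathcal S$ of standpoint names, including the universal standpoint $*$. Unless stated otherwise, it is part of the input. Theories are finite.

A *structure* $\mathfrak F=(\Pi,\sigma,\tau,\gamma)$ has a set $\Pi$ of precisifications, valuations $\gamma\colon\Pi\to2^{\mathcal A}$, and maps $\sigma,\tau\colon\mathcal S\to2^\Pi$ giving the *inner* and *outer* precisifications of each name. It is required that $\sigma(*)\cup\tau(*)=\Pi$, and that $\sigma(s)\neq\emptyset$ and $\sigma(s)\cap\tau(u)=\emptyset$ for all $s,u$. An *S5 structure* has no outer precisifications.

At an inner precisification, $\Box_s\varphi$ holds iff $\varphi$ holds throughout $\sigma(s)$. At an outer one, it holds iff $\varphi$ holds throughout $\sigma(s)\cup\tau(s)$. A theory may also contain statements $s\preccurlyeq u$, which require $\sigma(s)\subseteq\sigma(u)$ and $\tau(s)\subseteq\tau(u)$. A *model* satisfies the theory at every precisification, and $\models$ denotes entailment over all models.

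We have $\mathfrak F_1\trianglelefteq\mathfrak F_2$ iff, for all $s\in\mathcal S$,
$$\gamma_2(\sigma_2(s))=\gamma_1(\sigma_1(s))\quad\text{and}\quad\gamma_2(\tau_2(s))\subseteq\gamma_1(\sigma_1(s)\cup\tau_1(s)).$$
An S5 model $\mathfrak F$ of $T$ is *minimal* iff every model $\mathfrak F'\trianglelefteq\mathfrak F$ of $T$ satisfies $\mathfrak F\trianglelefteq\mathfrak F'$.

### Complexity

We use three known facts.

- Minimal model existence is $\Sigma^P_2$-hard already for $\mathcal S=\{*\}$, that is, for unimodal S4F (Gottlob 1992; Schwarz and Truszczyński 1993).
- Truth of quantified Boolean formulas with $k$ alternating blocks, the first existential, is $\Sigma^P_k$-complete (Stockmeyer 1976; Wrathall 1976).
- A Boolean relation closed under coordinatewise $\wedge$ is definable by Horn clauses, and one closed under $\vee$ by dual Horn clauses. Satisfiability is in $\mathsf P$ for either kind of clause set (Schaefer 1978).

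## 3 S4F Standpoint Logic with Standpoint Expressions

**Definition 2.** *Standpoint expressions* and the formulas of the *full language* are given by
$$e::=s\mid e\cup e\mid e\cap e\mid e\setminus e,\qquad \varphi::=\bot\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_e\varphi .$$
The maps $\sigma,\tau$ extend to expressions by the set operations, and $\Box_e$ is interpreted like $\Box_s$. A formula $\Box_e\varphi$ is *modal*, and $\Box_e\bot$ is a *statement*. We write $e\preccurlyeq e'$ for $\Box_{e\setminus e'}\bot$.

As a member of a theory, $s\preccurlyeq u$ has its previous meaning. When nested and evaluated at an inner precisification, it inspects only inner precisifications, as every modality does. Proposition 16 considers the alternative reading.

An *operator* is a Boolean function $f$ with $f(0,\dots,0)=0$. These are exactly the functions definable by standpoint expressions, and $f(\bar s)$ denotes a fixed such expression applied to the names $\bar s$. A *zero* of $f$ is a tuple on which $f$ is $0$.

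We call $f$ a *union* if it is the disjunction of some, possibly none, of its arguments. We call $f$ *proper* if it is not constant and each coordinate is $1$ in some zero. A proper operator is never a union. Since standpoints are non-empty, statements formed with an improper operator are always true or always false, so we can disregard them.

**Definition 3.** A *dialect* $D=(B,N,G)$ consists of three finite sets of operators, where $B$ contains the identity, $G$ contains $x\wedge\neg y$, and all members of $N\cup G$ are proper. Its *formulas* may use modalities $\Box_{f(\bar s)}$ for $f\in B$ and statements $\Box_{f(\bar s)}\bot$ for $f\in N$. Its *theories* consist of such formulas and of statements $\Box_{f(\bar s)}\bot$ for $f\in G$. The dialect is

- *transparent* if $N=\emptyset$ and all members of $B$ are unions;
- *meet-closed* if the zeros of each $f\in B\cup N\cup G$ are closed under coordinatewise $\wedge$;
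- *join-closed* if the zeros of each $f\in B\cup N\cup G$ are closed under coordinatewise $\vee$.

The logic of Gorczyca and Strass is the smallest dialect. Adding $x\wedge\neg y$ to $N$ gives the syntax of the original propositional standpoint logic. By a *language* we mean a dialect or the full language.

### Non-Monotonic Semantics

A *point* is a pair $(E,L)$ of a valuation $E\subseteq\mathcal A$ and a *label* $L\subseteq\mathcal S$ with $*\in L$. We also read $L$ as a truth assignment to the names. Each precisification determines a point, namely its valuation and the names it belongs to.

Satisfaction depends only on the sets $V$ and $W$ of points of the outer and inner precisifications. We therefore write structures as pairs $(V,W)$ and S5 structures as sets $W$. A point may occur in both $V$ and $W$. The only requirement is that $W$ *covers* $\mathcal S$, meaning that every name occurs in one of its labels.

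We use the following facts without further mention. A modal formula has one truth value on all inner points and one on all outer points. If it is false on the inner points, it is false everywhere. If $(V,W)$ is a model of $T$, then so is $W$.

The *profile* of a set $X$ of points is
$$\operatorname{pr}(X):=\{(E,s)\mid (E,L)\in X,\ s\in L\}.$$
Unfolding $\trianglelefteq$ shows that an S5 model $W$ of $T$ is minimal iff
$$T\text{ has no model }(V,W')\text{ with }\operatorname{pr}(W')=\operatorname{pr}(W)\text{ and }\operatorname{pr}(V)\not\subseteq\operatorname{pr}(W).\tag{1}$$
In particular, whether an S5 model is minimal depends only on its profile.

Expansions are defined by the same equation as in Gorczyca and Strass (2025).

**Definition 4.** Let $\mathcal L$ be the set of formulas of a language. For $U\subseteq\mathcal L$, let $\operatorname{neg}(U):=\{\neg\Box_s\varphi\mid s\in\mathcal S,\ \Box_s\varphi\in\mathcal L\setminus U\}$. Then $U$ is an *expansion* of $T$ iff $U=\{\psi\in\mathcal L\mid T\cup\operatorname{neg}(U)\models\psi\}$. It is *consistent* iff $U\ne\mathcal L$.

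We write $\operatorname{Th}(W)$ for the set of formulas of $\mathcal L$ true throughout $W$.

For either semantics, *existence* asks whether $T$ has a minimal model, respectively a consistent expansion. *Credulous* and *sceptical entailment* ask whether a formula $\xi\in\mathcal L$ holds in some or in all of them. A semantics has *level $k$* for a language if existence and credulous entailment are $\Sigma^P_k$-complete and sceptical entailment is $\Pi^P_k$-complete.

## 4 Complexity Analysis

### Characterising Models

Let $T^\Box$ be the set of modal subformulas of $T$. For $\Psi\subseteq T^\Box$, write $E\Vdash_\Psi\varphi$ if $\varphi$ is true under $E$ when each outermost modal subformula is taken to be true iff it lies in $\Psi$.

**Definition 5.** A point $(E,L)$ *refutes* $\Box_e\psi$ *under* $\Psi$ if $L$ satisfies $e$ and $E\not\Vdash_\Psi\psi$. Let
$$P(\Psi):=\{(E,L)\mid E\Vdash_\Psi T\text{ and }(E,L)\text{ refutes no member of }\Psi\text{ under }\Psi\}.$$
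For $\Psi\subseteq\Psi_1$, a set $X$ *supports $\Psi$ in $\Psi_1$* if $X\subseteq P(\Psi)$ and every member of $\Psi_1\setminus\Psi$ is refuted under $\Psi$ by a point of $X$. We call $\Psi$

- *realisable* if $P(\Psi)$ covers $\mathcal S$ and supports $\Psi$ in $T^\Box$;
- *founded* if there is no $\Psi'\subsetneq\Psi$ such that $P(\Psi')$ supports $\Psi'$ in $\Psi$.

The *type* of an S5 structure is the set of members of $T^\Box$ true in it.

**Lemma 6.** *A structure $(V,W)$ is a model of $T$ iff there are $\Psi'\subseteq\Psi\subseteq T^\Box$ such that $W$ supports $\Psi$ in $T^\Box$ and $V$ supports $\Psi'$ in $\Psi$. In that case, $\Psi$ is the type of $W$, and $\Psi'$ consists of the members of $T^\Box$ true at all points.*

**Proof.** Consider the following assertion about a subformula $\varphi$ of $T$.

(†) $\varphi$ holds at an inner point $(E,L)$ iff $E\Vdash_\Psi\varphi$, and at an outer point $(E,L)$ iff $E\Vdash_{\Psi'}\varphi$.

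Given a model, define $\Psi,\Psi'$ as in the last sentence of the lemma. Then (†) holds, and the support conditions follow from the semantics of $\Box_e$.

Conversely, assume the support conditions. We prove (†) by induction, where only the case $\varphi=\Box_e\psi$ needs an argument. By the induction hypothesis, the counterexamples to $\varphi$ are the inner points refuting it under $\Psi$ and the outer points refuting it under $\Psi'$. If $\varphi\notin\Psi$, there is an inner counterexample. If $\varphi\in\Psi\setminus\Psi'$, there is an outer one but no inner one. If $\varphi\in\Psi'$, there is none. This proves (†) and identifies $\Psi,\Psi'$. Finally, $W\subseteq P(\Psi)$ and $V\subseteq P(\Psi')$ show that $T$ holds everywhere. ∎

Thus the types of S5 models are the realisable sets, and $P(\Psi)$ is the largest S5 model of type $\Psi$.

**Lemma 7.** *Let $W$ be an S5 model of $T$ of type $\Psi$.*

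1. *$(P(\Psi),W)$ is a model of $T$.*
2. *If $\Psi$ is founded, every model $(V,W)$ of $T$ has $V\subseteq P(\Psi)$.*
3. *If $\Psi$ is not founded, there are a model $(V,W)$ of $T$ and a formula $\mu\in\Psi\cap\mathcal L$ such that $\mu$ is false at the outer points and some point of $V$ refutes $\mu$ under $\Psi$.*

**Proof.** Item 1 is Lemma 6 with $\Psi'=\Psi$. For item 2, $V$ supports some $\Psi'$ in $\Psi$. Then so does $P(\Psi')$, whence $\Psi'=\Psi$.

For item 3, let $V=P(\Psi')$ support $\Psi'\subsetneq\Psi$ in $\Psi$, so that $(V,W)$ is a model. Let $\mu$ be a shortest member of $\Psi\setminus\Psi'$. Some point of $V$ refutes $\mu$ under $\Psi'$. It does so under $\Psi$ too, since the two sets agree on the proper subformulas of $\mu$. As $\mu$ is false at the outer points, it is not a member of $T$. Hence it is a subformula of a formula of $\mathcal L$, and so lies in $\mathcal L$. ∎

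Each algorithm below guesses the type of a minimal model, or of a model representing an expansion. This also handles entailment: add the tautology $\Box_*\xi\to\Box_*\xi$ to $T$ and test whether $\Box_*\xi$ lies in the guessed type. Conversely, the queries $\neg\bot$ and $\bot$ transfer hardness from existence to entailment. We therefore discuss only existence.

### Expansions

**Theorem 8.** *In every dialect and in the full language, the consistent expansions of $T$ are exactly the sets $\operatorname{Th}(P(\Psi))$ with $\Psi$ realisable and founded. The expansion semantics has level 2.*

**Proof.** We first observe that
$$(V,W')\text{ is a model of }\operatorname{neg}(\operatorname{Th}(W))\iff\operatorname{Th}(W')=\operatorname{Th}(W).\tag{2}$$
From right to left, modal formulas false on the inner points are false everywhere. From left to right, let $\mu\in\mathcal L$ be modal. The set $\operatorname{neg}(\operatorname{Th}(W))$ contains $\neg\Box_*\mu$ if $\mu$ is false in $W$, and $\neg\Box_*\neg\mu$ otherwise. So $W$ and $W'$ agree on all modal formulas, including those of the form $\Box_*\psi$.

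Let $\Psi$ be realisable and founded, $W:=P(\Psi)$ and $U:=\operatorname{Th}(W)$. As $W$ is a model of $T\cup\operatorname{neg}(U)$, it suffices to show that every such model $(V,W')$ satisfies $U$. By (2), $\operatorname{Th}(W')=U$. Since $T^\Box\subseteq\mathcal L\cup T$, the type of $W'$ is $\Psi$, so $V\subseteq W$ by Lemma 7.

By induction, each modal $\mu\in\mathcal L$ has the same value at all points of $(V,W')$ as in $W$. Indeed, this is clear if $\mu$ is false in $W$. If it is true in $W$, it has no inner counterexample, and by the induction hypothesis an outer counterexample would be one in $W$. Taking $\mu=\Box_*\psi$ for $\psi\in U$ shows that $(V,W')$ satisfies $U$.

Conversely, let $U$ be a consistent expansion, and let $W$ be the inner part of a model of $T\cup\operatorname{neg}(U)$. Then $U\subseteq\operatorname{Th}(W)$. If $\psi\notin U$, then $\Box_*\psi\notin U$, so $W$ satisfies $\neg\Box_*\psi$. Hence $U=\operatorname{Th}(W)$.

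By (2), every model $(V,W)$ of $T$ satisfies $U$. Lemma 7(3) therefore shows that the type $\Psi$ of $W$ is founded. Moreover, $(P(\Psi),W)$ satisfies $U$, so its inner and outer points agree on all modal formulas of $\mathcal L$. Since $W\subseteq P(\Psi)$, induction on formulas shows that these are also the truth values in the S5 structure $P(\Psi)$. Thus $U=\operatorname{Th}(P(\Psi))$.

Membership in $P(\Psi)$ is decidable in polynomial time, and covering and support have polynomially many witnessing points. So realisability is in $\mathsf{NP}$, foundedness is in $\mathsf{coNP}$, and existence is in $\Sigma^P_2$.

Finally, by Lemma 7, the sets $P(\Psi)$ in the theorem are exactly the S5 models $W$ such that every model $(V,W)$ has $V\subseteq W$. For $\mathcal S=\{*\}$ these are the minimal models, which gives hardness. ∎

Every label is defined by a standpoint expression. The last paragraph therefore shows that expansions correspond to minimal models under a finer ordering, in which $\trianglelefteq$ ranges over all expressions. We now return to the original ordering.

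### Minimal Models: Upper Bounds

**Proposition 9.** *In a transparent dialect, the theories of the minimal models of $T$ are exactly its consistent expansions.*

**Proof.** All modalities in formulas are indexed by unions. By induction on formulas, $\operatorname{Th}(W)$ therefore depends only on $\operatorname{pr}(W)$. In particular, S5 models of $T$ with equal profiles have equal types. By Theorem 8, it suffices to show that an S5 model $W$ of type $\Psi$ is minimal iff $\Psi$ is founded and $\operatorname{pr}(W)=\operatorname{pr}(P(\Psi))$.

For the "if" direction, apply Lemma 7(2) to the inner part $W'$ in (1).

For the converse, Lemma 7(1) gives equality of the profiles. Suppose $\Psi$ is not founded, and take $V$, $\mu=\Box_e\psi$ and a refuting point $(E,L)\in V$ from Lemma 7(3). Some $s\in L$ is a disjunct of the union $e$. Every point $(E,L')$ with $s\in L'$ then refutes $\mu$ under $\Psi$. So $(E,s)\in\operatorname{pr}(V)\setminus\operatorname{pr}(W)$, contradicting minimality. ∎

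In other dialects, the structure $W'$ in (1) can have a different type from $W$, and this type must be guessed too.

**Proposition 10.** *Minimal model existence is in $\Sigma^P_4$ for the full language, and in $\Sigma^P_3$ for every meet-closed or join-closed dialect.*

**Proof.** If $W$ is minimal of type $\Psi$, then $\operatorname{pr}(W)=\operatorname{pr}(P(\Psi))$ by Lemma 7(1), so $P(\Psi)$ is minimal too. We thus guess $\Psi$, check that it is realisable, and test (1) for $Y:=\operatorname{pr}(P(\Psi))$.

*Claim 1.* Let $Y$ be the profile of any S5 structure. Then $T$ has a model $(V,W')$ with $\operatorname{pr}(W')=Y$ and $\operatorname{pr}(V)\not\subseteq Y$ iff there are $\Psi_2\subseteq\Psi_1\subseteq T^\Box$ such that, for $W_1:=\{w\in P(\Psi_1)\mid\operatorname{pr}(\{w\})\subseteq Y\}$:

- (a) $W_1$ supports $\Psi_1$ in $T^\Box$;
- (b) $P(\Psi_2)$ supports $\Psi_2$ in $\Psi_1$;
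- (c) $Y\subseteq\operatorname{pr}(W_1)$;
- (d) $\operatorname{pr}(P(\Psi_2))\not\subseteq Y$.

*Proof of Claim 1.* Given $(V,W')$, take $\Psi_2\subseteq\Psi_1$ from Lemma 6. Then $W'\subseteq W_1$ and $V\subseteq P(\Psi_2)$, which gives (a)–(d). Conversely, (c) yields $\operatorname{pr}(W_1)=Y$, and $(P(\Psi_2),W_1)$ is the required model by Lemma 6. △

Membership in $Y$, in $W_1$ and in $\operatorname{pr}(W_1)$ is in $\mathsf{NP}$. So (a) and (b) are in $\mathsf{NP}$, (c) is in $\Pi^P_2$, and (d) is in $\Sigma^P_2$. Non-minimality is thus in $\Sigma^P_3$, and existence is in $\Sigma^P_4$.

Now let the dialect be meet-closed or join-closed. We have $(E,s)\in Y$ iff $E\Vdash_\Psi T$ and the following conditions on a label are satisfiable:
$$*=1,\qquad s=1,\qquad e=0\ \text{ for each }\Box_e\psi\in\Psi\text{ with }E\not\Vdash_\Psi\psi.$$
They form a Horn or a dual Horn clause set, so membership in $Y$ is in $\mathsf P$. The same holds for $\operatorname{pr}(W_1)$: use $\Psi_1$, and add $u=0$ for each name $u$ with $(E,u)\notin Y$. Hence (c) is in $\mathsf{coNP}$, (d) is in $\mathsf{NP}$, and existence is in $\Sigma^P_3$. ∎

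### Minimal Models: Lower Bounds

Both reductions use the same scheme. Fix atoms $\bar a$ and a further atom $o$. A *simple box* is a formula $\Box_e\psi$ with $\psi$ propositional and free of $o$. Whether a point refutes it does not depend on $\Psi$.

Let $T_0$ be a set of simple boxes, $\beta_0$ a simple box, and $\eta$ a Boolean combination of simple boxes and atoms other than $o$. Define
$$T:=T_0\cup\{\Box_*a_i\vee\Box_*\neg a_i\mid a_i\in\bar a\}\cup\{\neg\Box_*\neg\Box_*\neg o,\ \ o\to\beta_0,\ \ \beta_0\to\eta\}.$$
The formula $\neg\Box_*\neg\Box_*\neg o$ holds in a structure iff no inner point satisfies $o$.

Call a point *admissible* if it refutes no member of $T_0$. A structure satisfies $T_0$ iff all its points are admissible. For an assignment $\alpha$ to $\bar a$, let $A_\alpha$ be the set of admissible points that agree with $\alpha$ and falsify $o$. A *spoiler* for $\alpha$ is a set $W\subseteq A_\alpha$ with $\operatorname{pr}(W)=\operatorname{pr}(A_\alpha)$ that satisfies $\beta_0\wedge\eta$.

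**Lemma 11.** *Suppose each $A_\alpha$ covers $\mathcal S$ and contains a point refuting $\beta_0$. Then $T$ has a minimal model iff some $\alpha$ has no spoiler.*

**Proof.** Let $W$ be an S5 model of $T$. Then $W\subseteq A_\alpha$ for some $\alpha$.

Suppose $\beta_0$ is true in $W$. Pick $(E,L)\in W$ and let $V:=\{(E\cup\{o\},L)\}$. The new point refutes the same simple boxes as $(E,L)$, so $(V,W)$ is a model of $T$. By (1), no S5 model with the profile of $W$ is minimal.

Suppose instead that $\beta_0$ is false in $W$. Then $(A_\alpha,W)$ is a model of $T$, so $W$ can be minimal only if $\operatorname{pr}(W)=\operatorname{pr}(A_\alpha)$. A spoiler is an S5 model of $T$ with this profile in which $\beta_0$ is true. By the first case, if $W$ is minimal, then $\alpha$ has no spoiler.

Conversely, $A_\alpha$ is a model of $T$. If it is not minimal, there is a model $(V,W)$ with $\operatorname{pr}(W)=\operatorname{pr}(A_\alpha)$ and $V\not\subseteq A_\alpha$. All its points are admissible and agree with $\alpha$, so some outer point satisfies $o$. Then $\beta_0$ holds at the outer points, and hence in $W$. So $W$ also satisfies $\eta$ and is a spoiler. ∎

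We next construct formulas whose truth value can be changed without changing the profile. Let $q$ be a fresh atom, and call valuations and points *regular* if they satisfy $q$. To *mute* a name $s$ means to put $\Box_s\neg q$ into $T_0$. Muted names are absent from regular points, and irregular points serve to keep them non-empty. For $f\in B\cup N\cup G$, let
$$\operatorname{ban}f(\bar s):=\begin{cases}\Box_{f(\bar s)}\neg q&\text{if }f\in B,\\ \Box_{f(\bar s)}\bot&\text{otherwise.}\end{cases}$$
The *pattern* of a label on $\bar s$ is its tuple of truth values on these names. A regular point refutes $\operatorname{ban}f(\bar s)$ iff its pattern is not a zero of $f$.

Let the dialect be non-transparent. Then some $h\in B\cup N$ is not a union. Let $\mathbf j$ be the coordinatewise disjunction of all zeros of $h$. There is a tuple $\mathbf r\le\mathbf j$ with $h(\mathbf r)=1$, since otherwise $h$ would be the union of the coordinates $i$ with $\mathbf j_i=0$.

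A *switch* is a formula $\operatorname{ban}h(\bar s)$ with fresh, distinct names $\bar s$, where $s_i$ is muted iff $\mathbf j_i=0$. It has the following properties.

- **(S1)** The pattern $\mathbf r$ uses no muted name, and a regular point with this pattern refutes the switch.
- **(S2)** Every unmuted $s_i$ occurs in a zero of $h$. Zeros, including the empty pattern, use no muted name and never refute the switch.
- **(S3)** If some $s_i$ is muted, then $h$ is improper. So $h\in B$, and no irregular point refutes the switch.

**Proposition 12.** *In every non-transparent dialect, minimal model existence is $\Sigma^P_3$-hard, and some theory has a minimal model whose theory is not an expansion of it.*

**Proof.** Given $\exists\bar a\,\forall b_1\dots b_n\,\exists\bar x\ \varphi(\bar a,\bar b,\bar x)$, take the atoms $\bar a,\bar x,q,o$ and switches $\beta_0,\dots,\beta_n$. Let $T_0$ consist of their muting formulas, and let
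$$\eta:=\neg\varphi(\bar a,\beta_1,\dots,\beta_n,\bar x).$$
Irregular points cover $\mathcal S$, so Lemma 11 applies by (S1).

Every pair $(E,s)$ in the profile of the admissible points comes from an admissible point that refutes no switch. For an unmuted switch name $s$, take a zero through $s$ by (S2). Otherwise take the label $\{*,s\}$, using (S3) if $s$ is muted.

Let $W$ be a spoiler for $\alpha$, and let $\bar b$ be the values of $\beta_1,\dots,\beta_n$ in $W$. All assignments to $\bar x$ occur in $W$, so $\forall\bar x\,\neg\varphi(\alpha,\bar b,\bar x)$.

Conversely, given such $\bar b$, let $W$ consist of the points of $A_\alpha$ that refute neither $\beta_0$ nor any $\beta_i$ with $b_i=1$. By the observation above, $\operatorname{pr}(W)=\operatorname{pr}(A_\alpha)$. By (S1), each $\beta_i$ with $b_i=0$ is refuted by a point that refutes no other switch, so it is false in $W$. Hence $W$ is a spoiler. By Lemma 11, $T$ has a minimal model iff the given formula is true.

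For the second assertion, take a single switch $\beta$ and the theory $T_0$ of its muting formulas. Let $A$ be the set of all admissible points and $W$ the set of those not refuting $\beta$. Then $\operatorname{pr}(W)=\operatorname{pr}(A)$, so $W$ is minimal. But $(A,W)$ is a model of $T_0\cup\operatorname{neg}(\operatorname{Th}(W))$ that falsifies $\beta\in\operatorname{Th}(W)$. ∎

The fourth quantifier block will be encoded in the labels. The difficulty is to keep the auxiliary names from revealing the values of the switches in the profile.

**Proposition 13.** *In every dialect that is not transparent, not meet-closed and not join-closed, minimal model existence is $\Sigma^P_4$-hard.*

**Proof.** Choose $f,g\in B\cup N\cup G$, zeros $\mathbf c,\mathbf c'$ of $f$ with $f(\mathbf c\wedge\mathbf c')=1$, and zeros $\mathbf d,\mathbf d'$ of $g$ with $g(\mathbf d\vee\mathbf d')=1$. We use two gadgets, each copy with its own fresh *internal names* $\bar n$.

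- $\operatorname{Or}(s;u,v)$ contains $\operatorname{ban}f(\bar n)$. For each $i$, it contains $s\preccurlyeq n_i$, or $n_i\preccurlyeq u$, or $n_i\preccurlyeq v$, or mutes $n_i$, according as $(\mathbf c_i,\mathbf c'_i)$ is $(1,1)$, $(1,0)$, $(0,1)$ or $(0,0)$.
- $\operatorname{Nand}(u,v)$ contains $\operatorname{ban}g(\bar n)$. It contains $u\preccurlyeq n_i$ if $\mathbf d_i=1$ and $v\preccurlyeq n_i$ if $\mathbf d'_i=1$, and it mutes the remaining $n_i$.

A regular point respecting $\operatorname{Or}(s;u,v)$ cannot contain $s$ without $u$ or $v$, since its pattern would be $\mathbf c\wedge\mathbf c'$. Conversely, at any valuation, the gadget is respected by the pattern $\mathbf c$ if $u$ is present, by $\mathbf c'$ if $v$ is present, and by the empty pattern if $s$ is absent.

Similarly, a regular point respecting $\operatorname{Nand}(u,v)$ cannot contain both $u$ and $v$. At any valuation, this gadget is respected by $\mathbf d$ if $v$ is absent and by $\mathbf d'$ if $u$ is absent.

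Let $\exists\bar a\,\forall\bar b\,\exists\bar x\,\forall\bar z\ \varphi$ be given. The atoms are $\bar a,\bar x,q,o$. Take a switch $\beta_0$, two switches $\beta_i^0,\beta_i^1$ for each $b_i$, and
$$\eta:=\bigwedge_i(\beta_i^0\vee\beta_i^1).$$
Regard the unmuted names of all switches as propositional variables $\bar w$. For a switch $\beta$, let $h_\beta$ express $h$ on its names, with the muted ones set to $0$. Put
$$\theta:=h_{\beta_0}\vee\Big(\neg\varphi\wedge\bigwedge_i\big((b_i\to h_{\beta_i^1})\wedge(\neg b_i\to h_{\beta_i^0})\big)\Big).$$

Using definitional variables, compute a CNF $\chi(\bar a,\bar x,\bar w,\bar y)$ with $\exists\bar y\,\chi\equiv\exists\bar b\,\exists\bar z\,\theta$. We may assume that each clause has three literals, possibly repeated, and no complementary pair. We may also assume that each clause mentions at most one variable of $\bar w$: replace these variables by copies and add the binary clauses stating the equivalences.

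Introduce a name $t$, a name $m_C$ for each clause $C$, and a name $[\ell]$ for each literal $\ell$ over $\bar a,\bar x,\bar w,\bar y$. For $w\in\bar w$, the name $[w]$ is $w$ itself. Besides the muting formulas of the switches, $T_0$ contains:

- $\Box_tq$;
- $\Box_{[\ell]}(q\to\ell)$ for each literal $\ell$ over $\bar a,\bar x$;
- $\operatorname{Nand}([p],[\neg p])$ for each variable $p$ of $\bar w,\bar y$;
- $\operatorname{Or}(t;[\ell_1],m_C)$ and $\operatorname{Or}(m_C;[\ell_2],[\ell_3])$ for each clause $C=\ell_1\vee\ell_2\vee\ell_3$.

*Claim 2.* Let $E$ be regular and let $\omega$ be an assignment to $\bar w$. There is an admissible point $(E,L)$ with $t\in L$ and pattern $\omega$ on $\bar w$ iff $E$ and $\omega$ satisfy $\exists\bar b\,\exists\bar z\,\theta$.

*Proof of Claim 2.* Given the point, make a variable $p$ of $\bar w,\bar y$ true iff $[p]\in L$. By the Or-gadgets, each clause has a literal whose name is in $L$. By the second and third groups of formulas, this literal is true.

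Conversely, take a satisfying assignment of $\chi$. Let $L$ contain $*$, $t$, the names of the true literals, and $m_C$ for each clause $C$ whose first literal is false. Every gadget can then be respected by one of the patterns listed above. △

We can always satisfy $\theta$ by giving $\beta_0$ the pattern $\mathbf r$. Hence $A_\alpha$ contains a point refuting $\beta_0$, and $(E,t)\in\operatorname{pr}(A_\alpha)$ for every regular $E$ that agrees with $\alpha$ and falsifies $o$.

*Claim 3.* (i) If $(E,L)$ is admissible and $s\in L\setminus\{t\}$, there is an admissible point $(E,L')$ with $s\in L'$ that refutes no switch. (ii) Each $A_\alpha$ covers $\mathcal S$.

*Proof of Claim 3.* The *block* of a clause $C$ consists of $m_C$, the internal names of its two Or-gadgets, and the names of its literals. A *seed* at $E$ is a set $K$ that consists of one literal name or is a subset of one block, and for which $(E,K\cup\{*\})$ respects all Or-gadgets and all formulas $\Box_{[\ell]}(q\to\ell)$.

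Every seed extends to an admissible point that refutes no switch. Indeed, $K$ contains at most one name of $\bar w$. If it contains one, add a zero of $h$ through that name, by (S2). In this case $K$ contains no name $[\neg w]$ with $w\in\bar w$. So in either case no complementary literal names are present, and we can give each Nand-gadget the pattern $\mathbf d$ or $\mathbf d'$. Adding literal names cannot violate an Or-gadget, so the resulting point is admissible.

For (i), we distinguish the kinds of names.

- If $s$ is a literal name, then $\{s\}$ is a seed.
- If $s$ is any other name in a block, the intersection of $L$ with that block is a seed.
- If $s$ is internal to a Nand-gadget, keep only $*$ and the internal names of that gadget that lie in $L$.
- If $s$ is $*$ or a muted name of a switch, take $\{*,s\}$, using (S3) in the latter case.

For (ii), the name $t$ was treated above. For the other names, take an irregular $E$ that agrees with $\alpha$ and falsifies $o$. At $E$, muting has no effect, and every internal name occurs in a pattern permitted by the ban of its gadget. If the operator is in $B$, every pattern is permitted, and otherwise we use that the operator is proper.

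For an internal name of a Nand-gadget, such a pattern together with $*$ is admissible. For an internal name of an Or-gadget of $C$, take such a pattern and the names of the literals of $C$. If it is the first Or-gadget of $C$, also add $m_C$ and the pattern $\mathbf c$ on the second. This gives a seed, and it also takes care of $m_C$. Finally, every single literal name is a seed at $E$, and $\{*,s\}$ is admissible for each muted name $s$ of a switch. △

So Lemma 11 applies. It remains to show that $\alpha$ has a spoiler iff $\exists\bar b\,\forall\bar x\,\exists\bar z\,\neg\varphi(\alpha,\bar b,\bar x,\bar z)$.

Let $W$ be a spoiler. By $\eta$, we can choose $\bar b$ such that every $\beta_i^{1-b_i}$ is true in $W$. Given values for $\bar x$, let $E$ be the corresponding regular valuation that agrees with $\alpha$ and falsifies $o$. Then $(E,t)\in\operatorname{pr}(W)$. By Claim 2, a witnessing point yields an assignment satisfying $\theta$. The point refutes neither $\beta_0$ nor any $\beta_i^{1-b_i}$, so $h_{\beta_0}$ and all $h_{\beta_i^{1-b_i}}$ are false. The assignment must therefore agree with $\bar b$ and satisfy $\neg\varphi$.

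Conversely, let $\bar b$ be as stated, and let $W$ consist of the points of $A_\alpha$ that refute neither $\beta_0$ nor any $\beta_i^{1-b_i}$. By Claim 3(i), $\operatorname{pr}(W)$ contains all $(E,s)\in\operatorname{pr}(A_\alpha)$ with $s\ne t$.

If $(E,t)\in\operatorname{pr}(A_\alpha)$, then $E$ is regular. Give each $\beta_i^{b_i}$ the pattern $\mathbf r$ and all other switches the empty pattern. Together with $\bar b$ and a suitable $\bar z$, this satisfies $\theta$. Claim 2 yields a point of $W$ witnessing $(E,t)$. So $\operatorname{pr}(W)=\operatorname{pr}(A_\alpha)$. By construction $W$ satisfies $\beta_0\wedge\eta$, so it is a spoiler. ∎

### The Trichotomy

**Theorem 14.** *For every dialect $D$, the minimal model semantics has*

1. *level 2 if $D$ is transparent;*
2. *level 3 if $D$ is not transparent but is meet-closed or join-closed;*
3. *level 4 otherwise.*

*For the full language it has level 4. The theories of minimal models coincide with the consistent expansions, for all theories of $D$, iff $D$ is transparent.*

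**Proof.** Item 1 follows from Theorem 8 and Proposition 9. Item 2 follows from Propositions 10 and 12. Item 3 and the full language follow from Propositions 10 and 13. The last assertion follows from Propositions 9 and 12. ∎

The reductions use unboundedly many names. With a fixed set of names, the fourth level disappears and nested statements cost nothing.

**Theorem 15.** *Fix $\mathcal S$ and a dialect $(B,N,G)$.*

1. *If all members of $B$ are unions, the minimal model semantics has level 2.*
2. *If $B$ contains a non-union of arity at most $|\mathcal S|-1$, it has level 3.*

*For the full language over a fixed $\mathcal S$ with $|\mathcal S|\ge3$, it has level 3.*

**Proof.** There are constantly many labels. So in Proposition 10, membership in $Y$ and in $\operatorname{pr}(W_1)$ is in $\mathsf P$, even for the full language. This gives the $\Sigma^P_3$ upper bounds.

For $\Sigma^P_3$-hardness, let $h\in B$ be the non-union, and take one tuple $\bar s$ of distinct names other than $*$, muted as in a switch. In the proof of Proposition 12, use $\beta_i:=\Box_{h(\bar s)}\neg(q\wedge p_i)$ with fresh atoms $p_0,\dots,p_n$. Properties (S2) and (S3) still hold. A regular point with pattern $\mathbf r$ at which $p_i$ is the only true new atom refutes only $\beta_i$. This is all the proof needs from (S1). For the full language, take $h=x\wedge y$.

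For item 1, there are constantly many statements. The type $\Psi_1$ of an S5 structure with profile $Y$ is determined by the truth values of the statements. It can be computed from them with an $\mathsf{NP}$ oracle by treating the other formulas $\Box_e\psi$ in order of length. Such a formula is false iff some $(E,s)\in Y$, with $s$ a disjunct of $e$, has $E\not\Vdash_{\Psi_1}\psi$.

So only constantly many $\Psi_1$ need to be tried in Claim 1. For each of them, (a), (c) and the existence of $\Psi_2$ satisfying (b) and (d) are decided by oracle calls. This gives membership in $\Sigma^P_2$. For hardness, add $*\preccurlyeq s$ for all $s\in\mathcal S$ to a unimodal theory. ∎

Finally, Gorczyca and Strass state their semantic clause for $s\preccurlyeq u$ independently of the precisification: it always inspects both $\sigma$ and $\tau$. Call this the *global reading*. Keeping it for nested statements does not avoid the increase in complexity.

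**Proposition 16.** *If the logic of Gorczyca and Strass is extended by nested statements $s\preccurlyeq u$ under the global reading, the minimal model semantics has level 3.*

**Proof.** The two readings agree on a structure whenever each statement of $T$ that holds on its inner points also holds on its outer points. This covers S5 structures and the structure in Lemma 7(1). As in Proposition 10, it thus suffices to test (1) for $Y=\operatorname{pr}(P(\Psi))$.

To find a model violating (1), guess the set $\Gamma$ of statements that are true in it. Replace all statements in $T$ by their truth values, and add $\Gamma$ to the theory. Apply Claim 1 to the result, requiring also that each statement outside $\Gamma$ is refuted by a point of $W_1\cup P(\Psi_2)$. This extra condition is in $\mathsf{NP}$, so the $\Sigma^P_3$ bound remains.

For hardness, use the theory of Proposition 12, with sharpening statements as switches. The two structures built in the first half of the proof of Lemma 11 are still models: one introduces no new label, and in the other $\beta_0$ and $o$ are false everywhere. So a minimal model again yields an $\alpha$ with $\forall\bar b\,\exists\bar x\,\varphi(\alpha,\bar b,\bar x)$.

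Conversely, a model witnessing that $A_\alpha$ is not minimal has an outer point satisfying $o$, so $\beta_0$ holds everywhere. All assignments to $\bar x$ occur among its inner points. The truth values $\bar b$ of the other switches therefore satisfy $\forall\bar x\,\neg\varphi(\alpha,\bar b,\bar x)$. ∎

## 5 Discussion

Under expansion semantics, the complexity theorem of Gorczyca and Strass extends to the full propositional standpoint language. Under their preference ordering, it extends to the transparent dialects and, unless the polynomial hierarchy collapses, to no other dialect. In particular, their restriction to unnested sharpening is needed for their theorem.

This matters for implementation. Answer set existence for ground disjunctive programs is $\Sigma^P_2$-complete (Eiter and Gottlob 1995). Polynomial reductions to it therefore exist for expansions in the full language, and for minimal models in transparent dialects. Barring a collapse, none exists for minimal models in any other dialect.

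All results here concern arbitrary propositional theories. We leave open the corresponding classification for restricted rule formats, such as standpoint default theories and standpoint logic programs.

## References

Beyersdorff, O.; Meier, A.; Thomas, M.; and Vollmer, H. 2012. The Complexity of Reasoning for Fragments of Default Logic. *J. Log. Comput.* 22(3).

Creignou, N.; Khanna, S.; and Sudan, M. 2001. *Complexity Classifications of Boolean Constraint Satisfaction Problems*. SIAM.

Donini, F. M.; Nardi, D.; and Rosati, R. 1997. Ground Nonmonotonic Modal Logics. *J. Log. Comput.* 7(4).

Eiter, T.; and Gottlob, G. 1995. On the Computational Cost of Disjunctive Logic Programming: Propositional Case. *Ann. Math. Artif. Intell.* 15.

Gómez Álvarez, L.; and Rudolph, S. 2021. Standpoint Logic: Multi-Perspective Knowledge Representation. In *FOIS*.

Gómez Álvarez, L.; and Rudolph, S. 2025. Putting Perspective into OWL [sic]. In *KR*. arXiv:2508.00653.

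Gómez Álvarez, L.; Rudolph, S.; and Strass, H. 2022. How to Agree to Disagree: Managing Ontological Perspectives using Standpoint Logic. In *ISWC*.

Gorczyca, P.; and Strass, H. 2025. Non-Monotonic S4F Standpoint Logic (Extended Version with Proofs). arXiv:2511.10449.

Gottlob, G. 1992. Complexity Results for Nonmonotonic Logics. *J. Log. Comput.* 2(3).

Leisegang, N.; Meyer, T.; and Rudolph, S. 2026. Standpoint Logics with Defeasible Beliefs. arXiv:2606.08503.

Leisegang, N.; Meyer, T.; and Varzinczak, I. 2026. Towards Non-Monotonic Entailment in Propositional Defeasible Standpoint Logic. arXiv:2606.03655.

Rosati, R. 1999. Reasoning about Minimal Belief and Negation as Failure. *J. Artif. Intell. Res.* 11.

Schaefer, T. J. 1978. The Complexity of Satisfiability Problems. In *STOC*.

Schwarz, G. 1992. Minimal Model Semantics for Nonmonotonic Modal Logics. In *LICS*.

Schwarz, G.; and Truszczyński, M. 1993. Nonmonotonic Reasoning is Sometimes Simpler. In *Kurt Gödel Colloquium*, LNCS 713.

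Shvarts, G. F. 1990. Autoepistemic Modal Logics. In *TARK*.

Stockmeyer, L. J. 1976. The Polynomial-Time Hierarchy. *Theor. Comput. Sci.* 3(1).

Wrathall, C. 1976. Complete Sets and the Polynomial-Time Hierarchy. *Theor. Comput. Sci.* 3(1).
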